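\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,mdframed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\def\TV{\mathrm{TV}}
\def\cw{\mathrm{cw}}
\def\ee{\mathbf{e}}
\allowdisplaybreaks

\begin{document}

\title{How Exact Must Distribution Matching Be: Sharp Bounds on the Number of Source Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong et al.\ argue that matching representations and gradients across source domains yields domain generalization with high probability, and they implement the matching one coordinate at a time. We determine how many source domains such a guarantee requires for a linear encoder from $\R^d$ to $\R^r$ followed by a $\beta$-Lipschitz classifier, on arbitrary domains with bounded inputs. Suppose that the joint distributions are matched up to total variation $\exp(-\beta^\theta)$. For a small failure probability $\delta$ and polynomially large $\beta$, the answer has a phase transition at $\theta=1$. If $\theta>1$, it is $\Theta(d\log\beta/\delta)$ for every rank $r$, far below the number of encoder parameters, and no algorithm can do better. If $\theta<1$, it is $\Theta(rd\log\beta/\delta)$, although the mismatch is superpolynomially small. For exact coordinate-wise matching with $r\ge2$ and the other parameters fixed, the answer is $\Theta(\beta^{r-1})$, even when all source losses and gradients vanish.
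\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{omain} generalization (DG) asks for a predictor that is trained on a few source domains and remains accurate on an unseen one. A common strategy is to make some statistic of the model identically distributed across the sources, such as its representation \cite{coral,dann} or its gradient \cite{fishr}. Dong et al.\ \cite{dong} study this strategy with information-theoretic tools. They bound the probability of a large gap between source and target risks, and conclude that representations and gradients should be matched together. Their algorithm, inter-domain distribution matching (IDM), aligns each coordinate separately by per-sample distribution matching (PDM), since small batches cannot resolve a high-dimensional distribution.

The bound of \cite{dong} contains the mutual information $I(R;D)$ between the representation and a \emph{fresh} domain. An algorithm can enforce matching only on the $m$ domains that it has seen. The natural improvement is therefore a guarantee that depends only on $m$ and on the matching achieved on the sources. In this paper, we determine the best possible guarantee of this kind for linear encoders and Lipschitz classifiers.

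One might expect the answer to be the number $rd$ of encoder parameters, up to a logarithm. This is correct for approximate matching and false for exact matching. Our contributions, summarized in Table \ref{tbl:summary}, are as follows:
\begin{itemize}
\item \textbf{An optimal bound that does not depend on the rank}: Exact joint matching generalizes from $O(d\log\beta/\delta)$ domains. We construct examples in which every algorithm needs this many, even if it knows the source distributions and the unlabeled target distribution.
\item \textbf{A phase transition in the tolerance}: This bound survives a mismatch of $\exp(-\beta^\theta)$ for every $\theta>1$. For every $\theta<1$, we construct matched predictors that need $r$ times as many domains, which is the worst possible.
\item \textbf{The cost of coordinate-wise matching}: The constraints imposed by PDM need $\Theta(\beta^{r-1})$ domains. This is only one factor of $\beta$ fewer than merely fitting the sources requires.
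\end{itemize}

\begin{table}[ht]
\centering
\caption{Number of source domains, in the regimes of Theorems \ref{thm:main} and \ref{thm:pdm}.}
\label{tbl:summary}
\begin{tabular}{lll}
\toprule
Matching on the sources & Domains & Lower bound applies to \\
\midrule
Joint, exact or within $\exp(-\beta^\theta)$ with $\theta>1$ & $\Theta(d\log\beta/\delta)$ & every algorithm \\
Joint, within $\exp(-\beta^\theta)$ with $\theta<1$ & $\Theta(rd\log\beta/\delta)$ & the worst matched predictor \\
Coordinate-wise, exact ($r\ge2$) & $\Theta(\beta^{r-1})$ & every algorithm \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
Let $\B^d$ be the Euclidean unit ball. We identify a domain $D$ with a distribution of $(X,Y)$ on $\B^d\times\{-1,1\}$. A predictor $w=(\phi,f)$ consists of an encoder $\phi$ and a classifier $f$, and its representation is $R=\phi X$. Its risk on $D$ is
\begin{equation*}
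L_D(w)=\tfrac12\,\E_D|f(R)-Y|=\tfrac12\big(1-\E_D[Yf(R)]\big).
\end{equation*}
Given sources $D_1,\dots,D_m$ and a target $D_0$, we write $L_s(w)=\frac1m\sum_{i=1}^mL_{D_i}(w)$ and $L_t(w)=L_{D_0}(w)$. An algorithm $\mathcal A$ receives the source distributions and returns a possibly randomized predictor $W$. Throughout, $m\ge2$ and $\epsilon,\delta\in(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\textbf{Main Assumptions.} We work under the following conditions:
\begin{assumption}
$D_0,\dots,D_m$ are i.i.d.\ from an arbitrary distribution $\nu$ over domains.
\end{assumption}
\begin{assumption}
$\phi\in\R^{r\times d}$ has operator norm at most $1$, where $1\le r\le d$.
\end{assumption}
\begin{assumption}
$f:\R^r\to[-1,1]$ is $\beta$-Lipschitz, where $\beta\ge1$.
\end{assumption}
The input may be the output of any fixed bounded feature map. The loss is bounded, Lipschitz and a metric, so our lower bounds also apply in the more general setting of \cite{dong}.

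\textbf{Matching on the Sources.} We distinguish two forms of matching.
\begin{definition}
A predictor is \emph{$\tau$-matched} if the laws of $(R,Y)$ in any two sources are within total variation $\tau$. It is \emph{coordinate-matched} if each of the scalars $R_1,\dots,R_r$ and $f(R)-Y$ has the same law in all sources.
\end{definition}
To connect these notions to IDM, suppose that the classifier has an additive output bias and is trained with the squared loss. Its per-sample gradient $G$ is a function of $(R,Y)$, and the bias coordinate of $G$ is proportional to $f(R)-Y$. Hence $(R,G)$ and $(R,Y)$ determine each other, and $\tau$-matching is the joint matching of representations and gradients. Matching every coordinate of $R$ and $G$ separately, which is the aim of PDM, implies coordinate matching.

The following problem asks when matching enforces the high-probability constraint of \cite[Problem II.6]{dong}.
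\begin{problem}{(Domain Complexity of Matching)}
Let
\begin{equation*}
\Delta_\tau(m)=\sup_{\nu,\mathcal A}\ \Pr\big\{W\text{ is $\tau$-matched and }|L_t(W)-L_s(W)|\ge\epsilon\big\}.
\end{equation*}
Find the least integer $m_\tau$ such that $\Delta_\tau(m)\le\delta$ for all $m\ge m_\tau$. The quantities $\Delta_\cw$ and $m_\cw$ are defined in the same way for coordinate matching.
\end{problem}

\section{Generalization Analysis}\label{sec:theory}
Our main result solves this problem for joint matching, on both sides of a threshold.
\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$, and for each positive $\theta\ne1$ a constant $C_\theta$, such that the following holds. Let $r\le d/2$, $\epsilon\le1/8$, $\delta\le c_0/r$, $\beta\ge(d/(\epsilon\delta))^{C_\theta}$ and $\tau=\exp(-\beta^\theta)$. Then, up to factors that depend only on $\theta$,
\begin{equation*}
m_\tau\asymp\begin{cases} d\log\beta/\delta, & \theta>1,\\ rd\log\beta/\delta, & \theta<1.\end{cases}
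\end{equation*}
The first line also holds for $\tau=0$. For $c_0/r<\delta\le c_0$, the first line is unchanged and the second holds up to a factor $O(\log 2r)$.
\end{theorem}
For $r=d/2$, the number of domains thus changes from nearly linear to nearly quadratic in $d$. The theorem combines the bounds of the next three subsections.

\subsection{Exact Matching}
\begin{theorem}\label{thm:upper}
If $\tau\le\exp(-C\beta r^2/\epsilon)$, then
\begin{equation*}
\Delta_\tau(m)\le\frac{Cd\log(m\beta r/\epsilon)}{m}.
\end{equation*}
\end{theorem}
Neither the $rd$ parameters of the encoder nor the metric entropy of the classifier appears in this bound. The reason is that two different distributions of $R$ are told apart by most one-dimensional projections. A \emph{single} vector $\xi$ in the row space of $\phi$ therefore detects half of all domains on which $\phi$ fails. The sources agree along $\xi$, and $\xi$ has only $d$ parameters.

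To make this quantitative, define for $\xi\in\R^d$ and $k\ge1$
\begin{equation*}
q_{D,D'}(\xi)=\sum_{y=\pm1}\sum_{j=0}^k\Big((\E_D-\E_{D'})\big[(\xi^\top X)^j\,\mathbf 1\{Y=y\}\big]\Big)^2,\qquad
\rho_k(\phi;D,D')=\max_{a\in\B^r}\sqrt{q_{D,D'}(\phi^\top a)}.
\end{equation*}
Thus $\rho_k$ measures the mismatch of the class-wise moments of $R$ up to order $k$.
\begin{proposition}\label{prop:witness}
For every $t\ge0$, the encoder $\phi$ returned by any algorithm satisfies
\begin{equation*}
\Pr\Big\{\max_{1\le i\le m}\rho_k(\phi;D_i,D_1)\le t\ \text{ and }\ \rho_k(\phi;D_0,D_1)>(8r)^kt\Big\}\le\frac{Cd\log(km)}{m}.
\end{equation*}
\end{proposition}
For $k=2$, this shows that matching class-wise first and second moments transfers from nearly linearly many domains, with only a polynomial loss in accuracy. A general $\beta$-Lipschitz classifier needs $k$ proportional to $\beta$, which explains the tolerance in Theorem \ref{thm:upper}.

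\subsection{A Lower Bound for All Algorithms}
Theorem \ref{thm:upper} is optimal, including its logarithm in $\beta$.
\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\eta\in(0,1/4]$ and $\beta\ge(d/\eta)^C$. There is a finite family of distributions $\nu$ with the following properties.
\begin{enumerate}
\item For each $\nu$, some predictor with a rank-one encoder has the same law of $(R,Y)$ in every domain, and has risk at most $\eta$.
\item Consider any algorithm, even one that also receives the law of $X$ in the target and may return any function $\B^d\to[-1,1]$. For some $\nu$ in the family,
\begin{equation*}
\Pr\{L_t(W)\ge1/2\}\ge c\min\Big\{1,\frac{d\log\beta}{m\log(1/\eta)}\Big\}.
\end{equation*}
\end{enumerate}
Moreover, $\Delta_\tau(m)\ge c\min\{1,d\log\beta/m\}$ for all $r$, all $\tau\ge0$ and all $\epsilon\le1/2$.
\end{theorem}
Under the promise in the first item, an algorithm can return an exactly matched predictor of source risk at most $\eta$. By Theorem \ref{thm:upper}, this algorithm attains the rate of the second item when $m$ is polynomial in $\beta$ and $\eta$ is fixed. Letting $\beta\to\infty$ shows that a bounded loss alone admits no guarantee from any finite number of domains, already for $d=2$ and $r=1$.
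\begin{mdframed}
Exact joint matching uses an optimal number of domains, and this number does not grow with the rank of the encoder.
\end{mdframed}

\subsection{Approximate Matching}
The improvement over parameter counting disappears under very small errors.
\begin{theorem}\label{thm:approx}
If $\tau\le\epsilon/8$, then $\Delta_\tau(m)\le Crd\log(2\beta/\epsilon)/m$.

Conversely, let $r<d$, $\epsilon\le1/8$, $\eta\in(0,1/4]$ and $0<\tau\le1/e$. Suppose that $\beta'=\beta/\log(1/\tau)\ge(d/\eta)^C$. With $\Gamma=r(d-r)\log\beta'$ and $q=12+\lceil r/\eta\rceil$, we have
\begin{equation*}
\Delta_\tau(m)\ge c\max\Big\{\min\Big\{1,\frac{\Gamma}{m\log q}\Big\},\ \min\Big\{\frac1q,\frac{\Gamma}{m}\Big\}\Big\}.
\end{equation*}
In the examples, the labels are balanced and the failing predictor has risk at most $\eta$ on every source. Another predictor is $\tau$-matched across all domains and has risk at most $\eta$ on each.
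\end{theorem}
Both lower bounds start from distributions on $(\Z/M\Z)^d$, where uniform noise hides a shift perfectly. Lemma \ref{lm:lift} transfers them to Euclidean space at a polynomial cost in $\beta$. The transfer is exact for rank one. For higher rank it leaves an exponentially small error, and Theorem \ref{thm:upper} shows that such an error is unavoidable in general.

Theorem \ref{thm:approx} also measures the cost of the small-batch obstruction in \cite[Theorem IV.1]{dong}. In our example, $b$ samples of $(R,Y)$ from each source can be coupled with samples from one common law, except with probability $mb\tau$. For any fixed $\theta<1$, no test on representations, labels and classifier gradients can therefore distinguish the example from exact matching unless $mb\ge c\exp(\beta^\theta)$.
\begin{mdframed}
The rank drops out of the guarantee at the tolerance $\log(1/\tau)=\beta^{1+o(1)}$.
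\end{mdframed}

\section{Coordinate-wise Distribution Matching}\label{sec:pdm}
PDM compares only one-dimensional marginals, which are easy to estimate within a domain. The next theorem gives the resulting cost in the number of domains.
\begin{theorem}\label{thm:pdm}
If $r\ge2$ and $\beta\ge8\sqrt r$, then
\begin{equation*}
c\min\Big\{1,\frac1m\Big(\frac{\beta}{4\sqrt r}\Big)^{r-1}\Big\}\le\Delta_\cw(m)\le\frac{C}{\sqrt m}\Big[\frac1{\epsilon^2}\Big(\frac{64\beta\sqrt r}{\epsilon}\Big)^{r-1}+rd\log\frac{48\beta\sqrt r}{\epsilon}\Big]^{1/2}.
\end{equation*}
Hence $m_\cw=\Theta(\beta^{r-1})$ as $\beta\to\infty$, for fixed $d,r,\epsilon$ and fixed small $\delta$. The left-hand side also bounds the worst-case value of $\Pr\{L_t(W)\ge1/2\}$ from below for every algorithm. This holds under the promise that some predictor has zero risk in all domains and gives each pair $(R_j,Y)$ the same law in all domains.
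\end{theorem}
The failing predictor in the example interpolates every source, so all of its per-sample gradients are zero. Each sorted coordinate of a batch of representations has the same law in every source. The expected PDM penalties are therefore exactly what they would be if all sources were identical. This does not contradict the bound of \cite{dong}, since $I(R;D)$ is large in the example. It shows that the PDM penalties cannot replace that term.

For comparison, predictors that merely have zero source risk need $\Theta(\beta^r)$ domains. The lower bound follows by using single grid points in place of the lines in our construction. The upper bound follows from the $O(\beta^r)$ metric entropy of the predictors.
\begin{mdframed}
Coordinate-wise matching lowers the exponent of $\beta$ by one. Joint matching makes the dependence on $\beta$ logarithmic.
\end{mdframed}

\section{Related Works}
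\textbf{Number of Domains.} Dwork, Hu and Shao \cite{dwork} characterize domain sample complexity, up to logarithmic factors, by a domain shattering dimension. They bound it by the VC dimension times the logarithm of an inverse risk margin, and show that this is tight for a suitable class. Without a matching constraint, our predictors shatter order $\beta^r$ domains. Further lower bounds for DG appear in \cite{wang,rural}. To our knowledge, neither a bound free of the rank for distribution matching on arbitrary domains nor a transition in the tolerance was known.

\textbf{Invariant Representations.} In Gaussian models, invariant risk minimization needs linearly many domains \cite{rosenfeld}, while iterative feature matching needs logarithmically many when the covariances are randomly perturbed \cite{chen}. Theorem \ref{thm:lower} shows that no such sublinear guarantee extends to general domains. Parulekar et al.\ \cite{parulekar} use VC theory to show that approximate invariance of a regression head transfers from $O(d^4/\delta)$ random interventions in linear structural models. Deng et al.\ \cite{deng} analyze adversarial matching over a finite collection of domains.

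\textbf{Projections of Distributions.} A generic projection distinguishes two compactly supported laws \cite{cuesta}, and invariant subspaces have been studied as subsets of the zero sets of cumulant polynomials \cite{kiraly}. Cholaquidis \cite{cholaquidis} applies the Remez inequality to projected moments, and uses convolution powers to obtain exponentially close projections, in a stability analysis for a pair of laws. Our upper bound combines these ideas on generic projections with a count of sign patterns over many domains. Our lifting lemma is related to the classical construction of laws with equal projections (see \cite[Proposition 2.3]{cholaquidis}) and to lattice smoothing \cite{micciancio}. We also borrow digit extraction \cite{bartlett}, the unseen-point argument \cite{ehkv} and its coupon-collector refinement \cite{auer} from learning theory.

\section{Conclusion}
We determined how many source domains turn distribution matching into a generalization guarantee for linear encoders with Lipschitz classifiers. The answer depends sharply on whether the matching is joint and on how exact it is. Three questions remain open. The lower bound for $\theta<1$ concerns the worst matched predictor, and we do not know whether a more careful algorithm avoids the factor $r$. That bound also leaves a gap of $\log r$ when $\delta$ is constant. Finally, we have not determined the behavior at $\theta=1$.

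\appendices

\section{Prerequisite Definitions and Lemmas}
We write $\ee(x)=\exp(2\pi ix)$, $\|x\|_{\mathbb T}$ for the distance from $x$ to $\Z$, and $\Z_M=\Z/M\Z$. A bar denotes reduction modulo $M$, and $e_j$ is the $j$-th standard basis vector. Algorithms are assumed to be measurable.

\begin{lemma}{(Remez inequality \cite{brudnyi})}\label{lm:remez}
Let $E\subseteq\B^r$ be measurable with relative volume $\lambda>0$. Every real polynomial $p$ of degree at most $k$ satisfies $\sup_{\B^r}|p|\le(4r/\lambda)^k\sup_E|p|$.
\end{lemma}

\begin{lemma}{(Warren's bound; see \cite{goldberg})}\label{lm:warren}
Any $N\ge d$ real polynomials of degree at most $k$ in $d$ variables realize at most $(8ekN/d)^d$ sign vectors in $\{-1,0,1\}^N$. In particular, the number is at most $(8ekN)^d$ for every $N\ge1$.
\end{lemma}

\begin{lemma}{($\epsilon$-net theorem \cite{blumer})}\label{lm:net}
Consider a suitably measurable class of sets that has at most $\Pi$ traces on any $2n$ points. The probability that some set in the class has measure above $\gamma$ and contains none of $n$ i.i.d.\ points is at most $2\Pi\,2^{-\gamma n/2}$.
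\end{lemma}

\begin{lemma}\label{lm:jackson}
There is an integer $1\le k\le C\beta r^{3/2}/\epsilon$ such that, for all predictors and all domains,
\begin{equation*}
|L_D(w)-L_{D'}(w)|\le\epsilon/4+2(12e)^k\rho_k(\phi;D,D').
\end{equation*}
\end{lemma}
\begin{proof}
Fix a label $y$ and let $g(z)=|f(z)-y|/2\in[0,1]$. The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $N$ and has second moment at most $C/N^2$. Convolve $g(\cos t_1,\dots,\cos t_r)$ with this kernel in each variable. The result is $p(\cos t_1,\dots,\cos t_r)$ for a polynomial $p$ of degree at most $N$ in each variable. On $[-1,1]^r$ we have $0\le p\le1$ and $|p-g|\le C\beta\sqrt r/N$. Choose $N=O(\beta\sqrt r/\epsilon)$ so that this error is at most $\epsilon/8$, and put $k=rN$.

In the tensor Chebyshev basis, $p$ has $(N+1)^r$ coefficients, each at most $2^r$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Those of $p$ therefore sum to at most $(2(N+1)3^N)^r\le12^k$.

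For independent uniform signs $\sigma_1,\dots,\sigma_j$, polarization gives
\begin{equation*}
z_{i_1}\cdots z_{i_j}=\frac1{j!}\,\E\big[\sigma_1\cdots\sigma_j(\sigma_1z_{i_1}+\dots+\sigma_jz_{i_j})^j\big].
\end{equation*}
The linear form on the right has norm at most $j$, and $j^j/j!\le e^j$. So the expectation of $\mathbf 1\{Y=y\}$ times a monomial in $R$ of degree at most $k$ differs between $D$ and $D'$ by at most $e^k\rho_k(\phi;D,D')$. Sum over the monomials and the two labels, and add the approximation error of $\epsilon/8$ for each domain.
\end{proof}

\begin{lemma}{(Unseen domains)}\label{lm:unseen}
Take a default domain and $K$ ordered groups of $p$ domains, all distinct. Give each grouped domain mass $\omega=\min\{1/(2Kp),\log(2p)/(2m)\}$, and give the remaining mass to the default.
\begin{enumerate}
\item With probability at least $\frac16\min\{1/p,K\log(2p)/m\}$, the target is the first member of its group that does not occur among the sources.
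\item Let $p=1$, and suppose that the domain of group $a$ has two versions, indexed by $s_a\in\{0,1\}$, that differ by $Y\mapsto-Y$. For every algorithm as in Theorem \ref{thm:lower}, some $s$ gives $\Pr\{L_t(W)\ge1/2\}\ge\frac1{18}\min\{1,K/m\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ count the unseen members of a given group. Then $\E Z=p(1-\omega)^m\ge pe^{-2\omega m}\ge1/2$. Since $1-2\omega\le(1-\omega)^2$, we have $\E Z^2\le\E Z+(\E Z)^2$. Hence $\Pr\{Z\ge1\}\ge(\E Z)^2/\E Z^2\ge1/3$, and the event in the first claim has probability at least $K\omega/3$.

For the second claim, draw $s$ uniformly and independently of the group indices. If the target's group $a$ is unseen, then $s_a$ is independent of the sources and of the target's input law. The risks of any function on the two versions sum to $1$. Thus $L_t(W)\ge1/2$ with conditional probability at least $1/2$. Apply the first claim and average over $s$.
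\end{proof}

For the next lemma, let $n=d-r\ge1$ and $M\ge2$. Write inputs as $(u,v)\in\Z^r\times\Z^n$, and let $\Phi_S(u,v)=u+Sv$ for $S\in\{0,\dots,M-1\}^{r\times n}$. Given a random vector $\Xi=(U,V)$ that is uniform modulo $M$, the \emph{lift} of a law $Q$ on $\Z_M^d\times\{\pm1\}$ is
\begin{equation*}
\widetilde Q(x,y)=M^d\,\Pr\{\Xi=x\}\,Q(\bar x,y).
\end{equation*}
It is a probability law that reduces to $Q$ modulo $M$, so expectations of $M$-periodic functions are preserved. Lifting also commutes with flipping the label.

\begin{lemma}{(Lifting)}\label{lm:lift}
Suppose that either
\begin{itemize}
\item[(a)] $r=1$, $\tau=0$ and $H=dM^3$, or
\item[(b)] $0<\tau\le1/e$ and $H=Cd^3M^3\log(1/\tau)$.
\end{itemize}
Then $\Xi$ can be chosen in $[-H,H]^d$, and nonnegative in case (b), so that the following holds for every $S$. If $Q$ and $Q'$ give the same law to $(\overline{\Phi_SX},Y)$, then the laws of $(\Phi_SX,Y)$ under $\widetilde Q$ and $\widetilde Q'$ are within total variation $\tau$.
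\end{lemma}
\begin{proof}
For $z\in\Z^r$ and $v\in\Z_M^n$, write $\Pr\{\Phi_S\Xi=z,\bar V=v\}=M^{-n}\Pr\{\Phi_S\Xi=z\}+\mathcal E(z,v)$. Then
\begin{equation}\label{eq:lift}
\widetilde Q\{\Phi_SX=z,Y=y\}=M^r\,\Pr\{\Phi_S\Xi=z\}\,Q\{\overline{\Phi_SX}=\bar z,Y=y\}+M^d\sum_{v}\mathcal E(z,v)\,Q\big((\bar z-Sv,v),y\big).
\end{equation}
The first term is the same for $Q$ and $Q'$. The total variation in question is therefore at most $M^d\max|\mathcal E|$ times the number of values of $\Phi_S\Xi$.

\emph{Case (a).} Let $T$ and all $T_{j\sigma}$ be independent and uniform on $\{0,\dots,M-1\}$, and set
\begin{equation*}
\Xi=(T,0)+\sum_{j=1}^n\sum_{\sigma=0}^{M-1}T_{j\sigma}\,(-\sigma,e_j).
\end{equation*}
This vector lies in $[-H,H]^d$. The variable $\Phi_S\Xi=T+\sum_{j,\sigma}(S_j-\sigma)T_{j\sigma}$ does not involve any $T_{jS_j}$, whereas $V_j=\sum_\sigma T_{j\sigma}$ does. So $\bar V$ is uniform and independent of $\Phi_S\Xi$, which means $\mathcal E=0$. The term $T$ makes $\bar U$ uniform given $V$.

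\emph{Case (b).} Let $F=4rM^2$. Take the coordinates of $\Xi$ to be independent, each a sum of $k$ independent uniform variables on $\{0,\dots,F-1\}$. Then $\Xi$ is uniform modulo $M$, and $\chi(t)=\E\,\ee(t\Xi_1)$ satisfies $|\chi(t)|\le(2F\|t\|_{\mathbb T})^{-k}$. By Fourier inversion,
\begin{equation*}
|\mathcal E(z,v)|\le\max_{b\in\Z_M^n\setminus\{0\}}\ \max_{a\in[-1/2,1/2]^r}\ \prod_{i=1}^r|\chi(a_i)|\prod_{j=1}^n\big|\chi\big((S^\top a)_j+b_j/M\big)\big|.
\end{equation*}
If some $|a_i|\ge1/(2rM^2)$, its factor is at most $4^{-k}$. Otherwise $|(S^\top a)_j|\le1/(2M)$ for all $j$, and any factor with $b_j\ne0$ is at most $4^{-k}$. Hence $|\mathcal E|\le4^{-k}$.

The vector $\Phi_S\Xi$ takes at most $(kFdM)^r$ values, and $k^r\le r^re^k$. So the total variation is at most $(4d^3M^4)^d(e/4)^k$. This is at most $\tau$ for $k=3\lceil\log(1/\tau)+d\log(4d^3M^4)\rceil$. For this $k$, the coordinates of $\Xi$ are at most $kF\le H$.
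\end{proof}

\textbf{Normalization.} Divide the inputs by $H\sqrt d$ and use the encoder $[I,S]/(dM)$. Both then have norm at most $1$, and the representations lie on a lattice of spacing $(d^{3/2}MH)^{-1}$. Every $[-1,1]$-valued function on this lattice extends to an admissible classifier, provided that
\begin{equation}\label{eq:beta}
\beta\ge2d^{3/2}MH.
\end{equation}
We therefore describe the lifted examples in integer coordinates.

\section{Omitted Proofs in Section \ref{sec:theory}}

\subsection{Proof of Proposition \ref{prop:witness}}
\begin{proof}
Condition on $D_1$. For $\xi\in\R^d$, let $A_\xi=\{D:q_{D,D_1}(\xi)>t^2\}$. These sets form a semialgebraic family in finitely many moments of $D$, so Lemma \ref{lm:net} applies. Each $q_{D,D_1}$ has degree at most $2k$ in $\xi$. By Lemma \ref{lm:warren}, the family has at most $(32ekm)^d$ traces on $2(m-1)$ domains. Let
\begin{equation*}
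\gamma^*=\sup\{\nu(A_\xi):A_\xi\text{ contains none of }D_2,\dots,D_m\},
\end{equation*}
with $\sup\emptyset=0$. Integrating the tail bound of Lemma \ref{lm:net} gives $\E\gamma^*\le Cd\log(km)/m$.

Now fix the sources and any $\phi$ with $\max_i\rho_k(\phi;D_i,D_1)\le t$. For every $a\in\B^r$, the set $A_{\phi^\top a}$ contains no source, so $\nu(A_{\phi^\top a})\le\gamma^*$. Let
\begin{equation*}
\mathcal B=\{D:\rho_k(\phi;D,D_1)>(8r)^kt\}.
\end{equation*}
For $D\in\mathcal B$, the set $\{a\in\B^r:q_{D,D_1}(\phi^\top a)\le t^2\}$ has relative volume below $1/2$. Otherwise Lemma \ref{lm:remez} would bound this polynomial by $(8r)^{2k}t^2$ on the whole ball. For uniform $a\in\B^r$, Fubini's theorem then gives
\begin{equation*}
\tfrac12\nu(\mathcal B)\le\E_a\,\nu(A_{\phi^\top a})\le\gamma^*.
\end{equation*}
Since $D_0$ is independent of the sources and of $\phi$, the probability in the statement is at most $2\E\gamma^*$.
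\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Take $k$ from Lemma \ref{lm:jackson}, and suppose that $W$ is $\tau$-matched. Since $|a^\top R|\le1$ for $a\in\B^r$, we have $\rho_k(\phi;D_i,D_1)\le2\tau\sqrt{k+1}\le t$, where $t=2^{k+1}\tau$. Also $|L_{D_1}(W)-L_s(W)|\le\tau$. Outside the event of Proposition \ref{prop:witness}, Lemma \ref{lm:jackson} yields
\begin{equation*}
|L_t(W)-L_s(W)|\le\tau+\epsilon/4+2(12e)^k(8r)^kt\le\epsilon/4+5(192er)^k\tau.
\end{equation*}
This is below $\epsilon$ when $\log(1/\tau)\ge k\log(192er)+\log(10/\epsilon)$, and the latter quantity is at most $C\beta r^2/\epsilon$. Finally, $\log(km)\le C\log(m\beta r/\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We take $r=1$; for larger $r$, pad the encoder with zero rows. We will store many bits in each weight of the encoder, so that each domain depends on exactly one of them.

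\emph{Two periodic functions.} The square wave $\operatorname{sign}\cos2\pi x$ has real Fourier coefficients $c_t$, with $c_t=0$ for even $t$ and $|c_t|=2/(\pi|t|)$ for odd $t$. Let $q=\lceil4/\eta^2\rceil$, and let $h(x)=\sum_t(1-|t|/q)_+c_t\,\ee(tx)$ be its Fej\'er mean. Then $|h|\le1$, and by Parseval's identity,
\begin{equation*}
1-\|h\|_2^2\le\sum_tc_t^2\min\{1,2|t|/q\}\le\sum_tc_t^2\sqrt{2|t|/q}\le2/\sqrt q\le\eta.
\end{equation*}
Let $F(x)=\sum_\lambda a_\lambda\ee(\lambda x)$ be the average of the square wave over the interval of length $(1-\eta)/2$ centered at $x$. Then $F=1$ on $[-\eta/4,\eta/4]$ and $F(x+1/2)=-F(x)$. Its coefficients are real, and $A=\sum_\lambda|a_\lambda|$ satisfies
\begin{equation*}
1\le A\le\sum_{\lambda\text{ odd}}\frac{4}{\pi^2\lambda^2(1-\eta)}=\frac1{1-\eta}.
\end{equation*}

\emph{The encoders.} Let $B=2\lceil2q/\eta\rceil$, and let $M=B^J$ be the largest power of $B$ not exceeding $\beta^{1/5}$. The assumption on $\beta$ gives $J\ge\max\{1,c\log\beta/\log(1/\eta)\}$, and it gives \eqref{eq:beta} in case (a). For $s\in\{0,1\}^{n\times J}$, put
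\begin{equation*}
S_j=\frac M2\sum_{l=1}^Js_{jl}B^{1-l}\in\{0,\dots,M-1\}.
\end{equation*}
Since $B$ is even, $x_{jl}=B^{l-1}S_j/M$ is congruent modulo $1$ to a point of $s_{jl}/2+[0,1/B]$. As $q/B\le\eta/4$, it follows that
\begin{equation}\label{eq:bit}
F(tx_{jl})=(-1)^{s_{jl}}\qquad\text{for all odd }t\text{ with }|t|<q.
\end{equation}

\emph{The domains.} For $j\le n$, $l\le J$ and $b\in\{0,1\}$, define a law $Q_{jlb}$ as follows. Draw $u$ uniformly from $\Z_M$, and independently an integer $N$ with $\Pr\{N=\lambda\}=|a_\lambda|/A$. Set
\begin{equation*}
v=NB^{l-1}e_j\bmod M,\qquad\E[Y\mid u,N]=(-1)^b\operatorname{sign}(a_N)\,h(u/M).
\end{equation*}
This law does not involve $s$, and changing $b$ flips the label. The default law has uniform $u$, $v=0$ and $\E[Y\mid u]=h(u/M)/A$.

Under $Q_{jlb}$, the variable $\bar R=u+Sv\bmod M$ is uniform and independent of $N$. By \eqref{eq:bit},
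\begin{align*}
\E[Y\mid\bar R=z]&=\frac{(-1)^b}{A}\sum_\lambda a_\lambda\,h\Big(\frac zM-\lambda x_{jl}\Big)\\
&=\frac{(-1)^b}{A}\sum_t\hat h(t)\,\ee\Big(\frac{tz}M\Big)F(-tx_{jl})=\frac{(-1)^{b+s_{jl}}}{A}\,h\Big(\frac zM\Big).
\end{align*}
Thus $(\bar R,Y)$ has the default law whenever $b=s_{jl}$. Lift all these laws by Lemma \ref{lm:lift}(a), and let $w_s$ have encoder $\Phi_S$ and classifier $h(z/M)$. Then $w_s$ gives the same law of $(R,Y)$ in the default domain and in all domains with $b=s_{jl}$. Since $M\ge2q$, the average of $h(z/M)^2$ over $\Z_M$ is $\|h\|_2^2$. The risk of $w_s$ on these domains is therefore $(1-\|h\|_2^2/A)/2\le\eta$. On domains with $b\ne s_{jl}$, it is at least $1-\eta$.

\emph{Conclusion.} Let $\nu_s$ be the distribution of Lemma \ref{lm:unseen} with $p=1$, $K=(d-1)J$ and domains $\widetilde Q_{jls_{jl}}$. These are distinct, because flipping one bit of the encoder changes the risk on only one of them. The predictor $w_s$ proves the first item, and Lemma \ref{lm:unseen}(2) proves the second.

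For the bound on $\Delta_\tau$, take $\eta=1/4$ and any $\nu_s$. Return $w_{s'}$, where $s'$ agrees with $s$ exactly at the pairs $(j,l)$ seen among the sources. This predictor is $0$-matched, and its gap on every unseen grouped domain is at least $1/2$. Apply Lemma \ref{lm:unseen}(1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
\begin{proof}[Proof of the upper bound]
Condition on $D_1$, and let $g_\phi(D)=\sup_f|L_D(\phi,f)-L_{D_1}(\phi,f)|$. This function is $2\beta$-Lipschitz in $\phi$ for the operator norm. Take an $\epsilon/(8\beta)$-net $\mathcal N$ of the encoders with $|\mathcal N|\le(24\beta/\epsilon)^{rd}$.

If $W$ is $\tau$-matched and has gap at least $\epsilon$, then $g_\phi\le\epsilon/8$ on all sources and $g_\phi(D_0)\ge7\epsilon/8$. For the nearest $\phi'\in\mathcal N$, the set $\{g_{\phi'}>\epsilon/2\}$ thus contains $D_0$ and no source. The probability that one of these $|\mathcal N|$ sets has measure above $\gamma$ and contains no source is at most $|\mathcal N|e^{-\gamma(m-1)}$. Integration gives $\Delta_\tau(m)\le(1+\log|\mathcal N|)/(m-1)$.
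\end{proof}

\begin{proof}[Proof of the lower bound]
Each domain will test one digit of one entry of $S$, while uniform noise hides the other rows.

\emph{The encoders.} Let $\alpha=1/(4q^2)$ and $B=20q^2$. Let $M=B^J$ be the largest power of $B$ not exceeding $(\beta')^{1/5}$. The assumption on $\beta'$ gives $J\ge\max\{1,c\log\beta'/\log q\}$, and it gives \eqref{eq:beta} in case (b). For digits $s_{ijl}\in\{0,\dots,q\}$, put
\begin{equation*}
S_{ij}=M\alpha\sum_{l=1}^Js_{ijl}B^{1-l}\in\{0,\dots,M-1\}.
\end{equation*}
Since $\alpha B$ is an integer,
\begin{equation}\label{eq:digit}
B^{l-1}S_{ij}/M\equiv\alpha s_{ijl}+\zeta\pmod1,\qquad0\le\zeta\le\frac{\alpha q}{B-1}\le\frac{\alpha}{19q}.
\end{equation}

\emph{The tests.} Consider the periodic functions
\begin{equation*}
\kappa(x)=\Big(\frac{\sin\pi qx}{q\sin\pi x}\Big)^2=\frac1q\sum_{|t|<q}\Big(1-\frac{|t|}q\Big)\ee(tx),\qquad\Lambda(x)=\big(1-2\|x\|_{\mathbb T}/\alpha\big)_+.
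\end{equation*}
The first takes values in $[0,1]$ and has mean $1/q$. The second has nonnegative Fourier coefficients that sum to $1$. So there is an integer random variable $N$ with $\E\,\ee(Nx)=\Lambda(x)$.

For $i\le r$, $j\le n$, $l\le J$ and $b\in\{0,\dots,q-1\}$, define a law $Q_{ijlb}$ with label $Y=1$ as follows. Draw $Z\in\Z_M$ with $\Pr\{Z=z\}=q\kappa(z/M)/M$, independently of $N$. Set, modulo $M$,
\begin{equation*}
u_i=Z-bM\alpha N,\qquad v=NB^{l-1}e_j,
\end{equation*}
and draw the other coordinates of $u$ independently and uniformly. The default law has uniform $u$ and $v=0$.

Let $\bar R=u+Sv\bmod M$. Its coordinates other than the $i$-th are uniform, and all its coordinates are independent. By \eqref{eq:digit}, for integers $|t|\le M/2$,
\begin{equation*}
\E\,\ee(t\bar R_i/M)=(1-|t|/q)_+\,\Lambda(tx),\qquad x=\alpha(s_{ijl}-b)+\zeta.
\end{equation*}
There are two cases.
\begin{itemize}
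\item If $s_{ijl}\ne b$, then $\alpha/2\le|tx|<1/4$ for $1\le|t|<q$. Hence $\Lambda(tx)=0$, and $\bar R$ is exactly uniform, as it is under the default law. We say that the domain \emph{passes}.
\item If $s_{ijl}=b$, then $\Lambda(tx)\ge7/8$ for $|t|<q$. We say that the domain \emph{fails}. In this case
\begin{equation*}
\E\,\kappa(\bar R_i/M)\ge\frac7{8q}\sum_{|t|<q}\Big(1-\frac{|t|}q\Big)^2\ge\frac7{12}.
\end{equation*}
\end{itemize}

\emph{The domains and the classifier.} Lift these laws by Lemma \ref{lm:lift}(b). Each domain is the equal mixture of a lifted law and the point $(u,v)=(-e_1,0)$ with label $-1$. Use the classifier
\begin{equation*}
f(z)=2\prod_{i=1}^r\big(1-\kappa(z_i/M)\big)-1\quad\text{for }z\in\Z_{\ge0}^r,\qquad f(z)=-1\quad\text{for all other }z\in\Z^r.
\end{equation*}
The negative class has representation $-e_1$ and zero loss. The positive class has nonnegative representations, where $f$ depends only on $\bar z$.

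For any $S$, the default and all passing domains have laws of $(R,Y)$ within total variation $\tau$ of each other. Their common risk is $\frac12(1-(1-1/q)^r)\le r/(2q)\le\eta$. The risk of a failing domain exceeds this by at least
\begin{equation*}
\frac12\Big(\frac7{12}-\frac1q\Big)\Big(1-\frac1q\Big)^{r-1}\ge\frac12\cdot\frac12\cdot\frac34>\frac18.
\end{equation*}
When all digits equal $q$, every domain passes. Changing one digit makes any chosen test domain fail alone, so the domains are distinct.

\emph{Conclusion.} Fix $p\in\{1,q\}$. Apply Lemma \ref{lm:unseen} to the $K=rnJ$ groups $(i,j,l)$, with members $b=0,\dots,p-1$. The algorithm sets $s_{ijl}$ to the first unseen value of $b$ in its group, or to $q$ if there is none. Every source passes, so the output is $\tau$-matched. The target fails with probability at least $\frac16\min\{1/p,K\log(2p)/m\}$. Since $K\ge c\Gamma/\log q$, the two choices of $p$ give the two terms in the statement.
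\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $C_\theta$ large enough. Then the logarithms of $d$, $1/\epsilon$ and $1/\delta$ are all $O(\log\beta)$.

If $\theta>1$, then $\beta^\theta\ge C\beta r^2/\epsilon$. In this case, and for $\tau=0$, Theorem \ref{thm:upper} gives $\Delta_\tau(m)\le\delta$ for all $m\ge Cd\log\beta/\delta$. The last statement of Theorem \ref{thm:lower} gives the reverse bound for every $\delta\le c_0$.

If $\theta<1$, then $\tau\le\epsilon/8$, and Theorem \ref{thm:approx} gives $m_\tau\le Crd\log\beta/\delta$. Its converse applies with $\eta=1/4$ and $\beta'=\beta^{1-\theta}$, so that $q\le16r$ and $\Gamma\ge\frac12(1-\theta)rd\log\beta$. The second term of the maximum gives $m_\tau\ge c\Gamma/\delta$ for $\delta\le c_0/r$. The first gives $m_\tau\ge c\Gamma/(\delta\log2r)$ for all $\delta\le c_0$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:pdm}}
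\subsection{Proof of Theorem \ref{thm:pdm}}
\begin{proof}[Proof of the lower bound]
Let $N=\lfloor\beta/(2\sqrt r)\rfloor\ge\max\{4,\beta/(4\sqrt r)\}$. Place the grid $\{0,\dots,N-1\}^r/(N\sqrt r)$ in the first $r$ input coordinates, and let $\phi$ project onto them. Every sign pattern on this grid extends to an admissible classifier.

Identify the grid with $\Z_N^r$, and partition it into the $N^{r-1}$ lines $\{z+t(1,\dots,1):t\in\Z_N\}$. Under the uniform law on any line, every coordinate is uniform. Form $\lfloor N^{r-1}/2\rfloor$ disjoint pairs of lines. A domain is uniform on one pair, with label $1$ on one line and $-1$ on the other. Fix one such domain as the default. Each of the other $K\ge N^{r-1}/8$ pairs has two versions, which differ by flipping the label.

Each $(R_j,Y)$ has the same law in all of these domains. For every choice of versions, some classifier has zero risk on all of them. Lemma \ref{lm:unseen}(2) now gives the claim about all algorithms. To bound $\Delta_\cw$, fix the versions and return the classifier that is wrong on the unseen grouped domains and correct on the others. It is coordinate-matched, and its gap is $1$ on each unseen grouped domain. Apply Lemma \ref{lm:unseen}(1).
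\end{proof}

\begin{proof}[Proof of the upper bound]
Condition on $D_1$. Let $\zeta=\epsilon/(16\beta\sqrt r)$, and take a $\zeta$-net $\mathcal N$ of the encoders with $|\mathcal N|\le(3/\zeta)^{rd}$. Cover $[-1,1]$ by $N\le4/\zeta$ consecutive half-open intervals of length $\zeta$. Index the resulting cubes in $\R^r$ by $z\in\{1,\dots,N\}^r$.

Fix $\phi'\in\mathcal N$. Let $\mu_D(z,y)$ be the probability under $D$ that $\phi'X$ lies in cube $z$ and $Y=y$. Let $p(j)$ be the probability under $D_1$ that $(\phi'X)_1$ lies in one of the intervals $j-2,\dots,j+2$, so that $\sum_jp(j)\le5$. Call $D$ \emph{regular} if, for every $j$, the coordinate $(\phi'X)_1$ lies in interval $j$ with probability at most $p(j)$. If $(\phi,f)$ is coordinate-matched and $\|\phi-\phi'\|\le\zeta$, then every source is regular. Indeed, passing between $\phi$ and $\phi'$ moves a point by at most one interval.

For a regular domain $D$ and a classifier $f$, define the vectors
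\begin{equation*}
x_D(z,y)=\frac{\mu_D(z,y)}{\sqrt{p(z_1)}},\qquad g_f(z,y)=\frac{|f(\text{center of cube }z)-y|}{2}\sqrt{p(z_1)},
\end{equation*}
with $0/0=0$. Since $\mu_D(z,y)\le p(z_1)$, we have $\|x_D\|^2\le1$. We also have $\|g_f\|^2\le10N^{r-1}$. For $\|\phi-\phi'\|\le\zeta$,
\begin{equation}\label{eq:linear}
|L_D(\phi,f)-\langle g_f,x_D\rangle|\le2\beta\sqrt r\,\zeta=\epsilon/8.
\end{equation}

Let $\psi$ equal $0$ on $[0,\epsilon/8]$, equal $1$ on $[7\epsilon/8,\infty)$, and be linear in between. For $\|g\|^2\le10N^{r-1}$ and $\lambda\in[0,1]$, let $\Psi(D)=\psi(|\langle g,x_D\rangle-\lambda|)$ on regular domains and $\Psi(D)=1$ on the others. By symmetrization and the contraction inequality,
\begin{equation*}
\E\sup_{g,\lambda}\Big(\E_\nu\Psi-\frac1{m-1}\sum_{i=2}^m\Psi(D_i)\Big)\le\frac C\epsilon\sqrt{\frac{N^{r-1}}m}.
\end{equation*}
By the bounded differences inequality, maximizing also over $\phi'\in\mathcal N$ adds at most $C\sqrt{\log|\mathcal N|/m}$ to this expectation.

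Given a coordinate-matched $W=(\phi,f)$, take the nearest $\phi'$, and put $g=g_f$ and $\lambda=L_s(W)$. All source risks equal $\lambda$, because the residuals $f(R)-Y$ are matched. By \eqref{eq:linear}, $\Psi$ vanishes on every source and equals $1$ on every domain with gap at least $\epsilon$. The conditional probability of such a target is thus at most $\E_\nu\Psi$, and taking expectations completes the proof.
\end{proof}

\end{document}
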